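# Guide Windup in Iterative Exact Discrete Guidance: Nearly Tight Worst-Case Error Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Exact Discrete Guidance (IEDG) samples a Boltzmann distribution by multiplying stagewise posterior corrections into a single guide. Its stability bound contains a frozen-posterior mismatch as an additive term. We show that this term hides a feedback loop, which we call *guide windup*.

We construct a product target over an exponentially large alphabet whose Rényi-$\infty$ divergence from the uniform reference is at most $\varepsilon=\exp(-\Omega(K/\log K))$. One adversarial fitting error of size $\varepsilon$ at the first stage, followed by $K-1$ population-exact stages with exact simulation, gives total-variation error close to one. Refining the schedule does not help. Conversely, posterior accuracy $\exp(-O(K\log K))$ suffices when the stage tilts are bounded and the dimension and logits are polynomial in $K$.

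Windup also occurs for two binary spins. Suppose a fixed state space has been annealed to within $\varepsilon$ of a ground state, with posterior error at most $\varepsilon$. In the worst case, further exact stages produce a constant error after $\Theta(\log^2(1/\varepsilon))$ stages.

## 1 Introduction

Annealed neural samplers divide a difficult change of measure into small tilts and learn each tilt from their own samples. Such a method is reliable only if an error made at one stage stays small at later stages.

IEDG (Qian et al., 2026) computes each correction from the current samples and multiplies it into the previous learned posterior. Its authors prove exact recovery when every stage is exact. They also prove a recursion in which inherited error is multiplied by a sensitivity $\Lambda_k$, while fitting, simulation, truncation, and posterior-mismatch errors are added. The product of the sensitivities is at most $\exp D_\infty(\pi\Vert\pi_{\rm ref})$. This suggests that accurate regression should suffice whenever the target is close to the reference.

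The recursion is not closed, however, because the mismatch depends on the whole training history. We ask whether the mismatch can be eliminated from the bound, and at what price.

We show that the worst-case price is nearly exponential in the number of stages, even when the product of the sensitivities is $1+o(1)$. A fault on rarely visited contexts can keep a little mass on high-energy states. Every stage sees this mass and adds the same correction again. The accumulated correction then steers more trajectories into the faulty contexts, which strengthens the next correction.

**Contributions.** All results assume exact simulation, and the lower bounds use adversarially chosen fitting errors.

- We give a product target close to the reference, over a large alphabet, on which one excess risk of $\exp(-\Omega(K/\log K))$ causes almost maximal error. Every term of the existing recursion other than the mismatch is negligible. A variant fails under the schedule chosen by relative effective sample size (rESS), at any fixed threshold.
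- We give a two-spin ferromagnet on which one error of size $\varepsilon$ moves constant mass from the ground state to the highest-energy states within $O(\log^2(1/\varepsilon))$ exact stages.
- We prove two upper bounds. The first matches the large-alphabet example up to logarithmic factors in the exponent. The second shows that $\log^2(1/\varepsilon)$ is the correct order near a ground state of a fixed state space.

## 2 Related Work

**Iterative tilting.** IEDG iterates the posterior identity of Wan et al. (2026). Related updates appear in continuous spaces (Pachebat et al., 2025; Potaptchik et al., 2025) and in masked diffusion (Chen et al., 2026). Potaptchik et al. note that regression errors can compound across updates.

**Stagewise error bounds.** Besides Qian et al., the closest result is Theorem 6.2 of Chemaou et al. (2026), which treats the same plug-in update for masked diffusion. Under boundedness and overlap assumptions, it bounds the terminal error by the summed fitting errors times a factor exponential in the product of sequence length and total tilt. Our Theorem 3 is a bound of this kind for uniform replacement. Our main contribution is the lower bounds, for which we know no precedent for this update. Giapitzakis et al. (2026) prove lower bounds for error accumulation across the noise levels of a single diffusion model, which is a different question.

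**Feedback through accumulated corrections.** We borrow the term *windup* from integral control, where a controller keeps accumulating an error that it cannot remove (Åström and Rundqwist, 1989). In offline reinforcement learning, repeated policy improvement can exploit critic errors in poorly covered regions (Brandfonbrener et al., 2021). In our examples, every correction after the faulty stage is exact at every context.

## 3 Preliminaries

### 3.1 Guided samplers

Let $\mathcal X=\mathcal S^D$ and $\pi_{\rm ref}=\nu^{\otimes D}$, where $\nu$ has full support. Normalize the energy so that $\min E=0$; thus $\operatorname{osc}(E)=\max E$. A schedule $0=\alpha_0<\dots<\alpha_K=1$ defines
$$\pi_k\propto\pi_{\rm ref}\,e^{-\alpha_kE},\qquad w_k=e^{-\Delta\alpha_kE},\qquad \Delta\alpha_k=\alpha_k-\alpha_{k-1},\qquad \pi=\pi_K .$$

We use the interpolation level $s=\kappa_t\in[0,1]$ as time, and also the logarithmic time $\sigma=-\log(1-s)$. The noising kernel is
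$$P_s(x\mid y)=\prod_{d}\big[(1-s)\nu(x^d)+s\mathbf 1\{x^d=y^d\}\big].$$
For $X_1\sim\mu$ and $X_s\sim P_s(\cdot\mid X_1)$, write $\mu P_s$ for the law of $X_s$ and $q_\mu^d(z\mid x)=\mathbb P(X_1^d=z\mid X_s=x)$. We usually suppress $s$.

A *guide* is a positive function $G^d_s(z,x)$, measurable in $s$. It has *range* at most $R$ if $G_s^d(z,x)\le e^RG_s^d(z',x)$ for all arguments. All guides below have finite range. A guide defines the posterior
$$q_G^d(z\mid x)\propto p^d_{\rm ref}(z\mid x)\,G^d(z,x),\qquad p^d_{\rm ref}(z\mid x)=(1-s)\nu(z)+s\mathbf 1\{z=x^d\}.$$

The sampler starts from $\pi_{\rm ref}$. Each coordinate has an independent Poisson clock of rate one in $\sigma$. When the clock of $d$ rings, that coordinate is redrawn from $q_G^d(\cdot\mid x)$. This is the continuous-time sampler of IEDG. In time $s$, its jump rate to $z\ne x^d$ is
$$\frac{\nu(z)G^d(z,x)}{(1-s)\sum_a\nu(a)G^d(a,x)+sG^d(x^d,x)}.\tag{3.1}$$
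Hence a guide of range at most $R$ satisfies
$$1-q_G^d(x^d\mid x)\le\min\{1,e^{R-\sigma}\},\qquad\int_0^\infty\min\{1,e^{R-\sigma}\}\,d\sigma=R+1.\tag{3.2}$$
The same minimum bounds the total variation between the posteriors of two such guides. If $q_G=q_\mu$, the sampler has law $\mu P_s$ at time $s$ (Campbell et al., 2024; Qian et al., 2026, Proposition 4).

### 3.2 The accumulated update

Start from $G_0\equiv1$, and let $\mu_k$ be the terminal law generated by $G_k$. The population target of stage $k$ is
$$G_k^{\star,d}=\frac{q^d_{G_{k-1}}}{p^d_{\rm ref}}\cdot\frac{h_k^d}{\widehat c_k},\qquad h_k^d(z,x)=\mathbb E_{\mu_{k-1}}\big[w_k(X_1)\mid X_1^d=z,\ X_s=x\big],$$
where the constant $\widehat c_k$ is an average of values of $w_k$. Stage $k$ is *exact* if $G_k=G_k^\star$. Up to a factor independent of $z$, an exact stage is the update
$$G_k^d(z,x)\propto G_{k-1}^d(z,x)\,h_k^d(z,x).\tag{3.3}$$
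If stages $1,\dots,k$ are exact, then $q_{G_k}=q_{\pi_k}$ and $\mu_k=\pi_k$ (Qian et al., 2026, Proposition 1 and Corollary 1).

We call a schedule *fine* if $\Delta\alpha_k\operatorname{osc}(E)\le1$ for every $k$. In that case $w_k,h_k,\widehat c_k\in[1/e,1]$. For any schedule,
$$\mathrm{rESS}_k=\frac{(\mathbb E_{\mu_{k-1}}w_k)^2}{\mathbb E_{\mu_{k-1}}w_k^2}\ge e^{-\Delta\alpha_k\operatorname{osc}(E)}.\tag{3.4}$$

### 3.3 Error measures

Let $\phi(v)=v-1-\log v$. The Bregman excess risk of IEDG is
$$\Delta\mathcal L_k=\mathbb E\big[G_k^\star\,\phi(G_k/G_k^\star)\big].$$
Here the guides are evaluated at $(X_1^d,X_s)$, with $X_1\sim\mu_{k-1}$, $d$ uniform, $s=\kappa_t$, and $t$ drawn from the training law $\tau$.

We also use the rate-weighted fitting error and total error
$$\mathcal F_k=\int_0^\infty\sum_d\mathbb E_{\mu_{k-1}P_s}\operatorname{TV}(q^d_{G_k},q^d_{G_k^\star})\,d\sigma,\qquad
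\mathcal E_k=\int_0^\infty\sum_d\mathbb E_{\pi_kP_s}\operatorname{TV}(q^d_{G_k},q^d_{\pi_k})\,d\sigma .$$
Run the learned and ideal samplers with common clocks and maximally coupled draws. They separate with probability at most $\mathcal E_k$, so
$$e_k:=\operatorname{TV}(\mu_k,\pi_k)\le\mathcal E_k.\tag{3.5}$$

Under support and finite-coverage conditions, Theorem 1 of Qian et al. states that, for a horizon $T<1$,
$$e_k\le\mathsf K_{k,T}\sqrt{\Delta\mathcal L_k/\mathrm{rESS}_k}+2\delta^{\rm src}_{k,T}+r_{k,T}+\Lambda_ke_{k-1}.\tag{3.6}$$
Its terms are as follows.

- $\delta^{\rm src}_{k,T}$ is a rate-weighted distance between $q_{G_{k-1}}$ and $q_{\mu_{k-1}}$.
- Under exact simulation, $r_{k,T}$ is the sum of the total-variation errors from stopping the learned and the exact stage process at $T$.
- $\mathsf K_{k,T}^2=2D^2\mathcal C_{k,T}\int_0^T\dot\kappa_t^2/[(1-\kappa_t)^2\tau(t)]\,dt$, where $\mathcal C_{k,T}$ is the supremum of $p_{\rm ref}/(q_{\mu_{k-1}}\sum_ap_{\rm ref}G_k^\star)$.
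- The sensitivities satisfy $\prod_{k>j}\Lambda_k\le\exp D_\infty(\pi\Vert\pi_j)$.

## 4 Windup of the Accumulated Guide

### 4.1 Failure next to the reference

In our first example, even the untrained sampler is exponentially accurate.

**Theorem 1 (Windup on a product target).** Fix $\delta\in(0,1)$. There is $C=C(\delta)$ such that, for every sufficiently large integer $J$, there is an instance with uniform $\nu$, an energy that is a sum of single-site terms, and
$$D\le CJ^3,\qquad|\mathcal S|\le4^J,\qquad\operatorname{osc}(E)\le CJ\log J,\qquad D_\infty(\pi\Vert\pi_{\rm ref})\le2^{-J/2}.$$
For every fine schedule there is a first-stage guide $G_1$ with the following properties when stages $2,\dots,K$ are exact.

1. For every training law, $\max\{\Delta\mathcal L_1,\mathcal F_1,\mathcal E_1\}\le2^{-J/2}$.
2. Every guide $G_k$ has range at most $2J^6$.
3. $\operatorname{TV}(\mu_K,\pi)\ge1-\delta$.

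A uniform schedule with $K=O(J\log J)$ stages is fine. So is every refinement, and by (3.4) the failure persists as rESS tends to one. Moreover, $G_1$ differs from $G_1^\star$ only on contexts of training probability at most $2^{-J/2}$. A training or validation sample of size $o(2^{J/2})$ is therefore unlikely to expose the fault.

The construction has $J$ classes of trajectories whose probabilities double from one class to the next. The fault holds some mass on a high-energy state that resembles class $i$. Exact regression responds by switching on auxiliary coordinates of class-$i$ trajectories, since the high-energy state has those coordinates off. After a further tilt of size $O(\log J)$, so many are switched on that a constant fraction of the class enters the faulty region. The fault sends this mass to a high-energy state resembling class $i+1$, and the cycle repeats.

Inequality (3.6) is proved one stage at a time, so its horizon may depend on the stage. It remains valid in our example, but almost all of the error is in the mismatch.

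**Corollary 1 (The mismatch cannot be dropped).** In Theorem 1, take $\kappa_t=t$ and uniform $\tau$. There are horizons $T_k<1$ such that
$$\sum_{k=1}^K\Big(\mathsf K_{k,T_k}\sqrt{\Delta\mathcal L_k/\mathrm{rESS}_k}+r_{k,T_k}\Big)\le2^{-J/9},\qquad\prod_{k=1}^K\Lambda_k\le\exp(2^{-J/2}).$$

Thus the mismatch cannot be absorbed by multiplying the other terms by any polynomial in $K$, $D$, and $\operatorname{osc}(E)$.

On this target, an rESS rule with a fixed threshold would take a single step. Independent extra coordinates force it to take many.

**Corollary 2 (Windup under rESS control).** Fix $\eta\in(0,1)$. One can append $O_{\delta,\eta}(J^2\log^2J)$ independent spins in a unit field to the instance of Theorem 1 so that the following holds. If each increment is the largest one with population rESS at least $\eta$, then $K=O_{\delta,\eta}(J\log J)$. Some $G_1$ with $\mathcal E_1\le2^{-J/2}$, followed by exact stages, gives $\operatorname{TV}(\mu_K,\pi)\ge1-\delta$.

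The enlarged target is still a product measure, although it is no longer close to the reference.

### 4.2 Failure on two spins

Windup requires neither a large alphabet nor a high dimension. On $\{0,1\}^2$ with uniform $\nu$, consider
$$E(00)=0,\qquad E(11)=\ell,\qquad E(01)=E(10)=B.\tag{4.1}$$
For $B>\ell>0$, this is a ferromagnet in an external field.

**Theorem 2 (Loss of the ground state).** There is an absolute constant $c>0$ with the following property. For every sufficiently small $\varepsilon$, let $\ell=\lceil4\log(1/\varepsilon)\rceil$. There is an integer $B=\Theta(\ell^2)$ such that the following holds for every fine schedule. Let $j$ be the first stage with $\alpha_j\ge1/2$, and let all other stages be exact. Then $\pi_j(00)\ge1-\varepsilon$, and some guide $G_j$ satisfies
$$\mathcal E_j\le\varepsilon,\qquad\mu_K(\{01,10\})\ge c.$$
For uniform $\tau$ and either $\kappa_t=t$ or $\kappa_t=\sin^2(\pi t/2)$, it also satisfies $\Delta\mathcal L_j\le\varepsilon$.

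The fault scrambles excited states during a short interval near $s=1$, which leaves a little mass on $01$ and $10$. Regression responds by strengthening the alignment of the two spins at earlier times. This traps more trajectories in $11$, and the fault converts a fixed fraction of them into $01$ and $10$.

Both examples depend on reusing the frozen posterior. Suppose that after the faulty stage $j$, the update used $q_{\mu_{k-1}}$ in place of $q_{G_{k-1}}$. Exact stages would then give $\mu_k\propto\mu_{k-1}w_k$. By Lemma 2 of Qian et al., the terminal error would be at most $e^{D_\infty(\pi\Vert\pi_j)}e_j\le2e_j$. The weighted cross-entropy $-\mathbb E[w_k(X_1)\log q^d(X_1^d\mid X_s)]$ has exactly this update as its population minimizer, as in the objective of Chen et al. (2026) without a control variate.

## 5 Matching Stability Bounds

**General targets.** The recursion can be closed by tracking the posterior error $\mathcal E_k$ in place of $e_k$.

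**Theorem 3 (Closed stagewise bound).** Let the schedule be fine, and let every $G_k$ have range at most $R$, where $R\ge\operatorname{osc}(E)$. If $\mathcal F_k\le\varepsilon\le1/e$ for all $k$, then
$$\operatorname{TV}(\mu_K,\pi)\le\varepsilon\,\big[14D\,(R+\log(D/\varepsilon))\big]^K .$$

**Corollary 3 (Accuracy needed for $K$ stages).** Consider fine $K$-stage schedules with $D\le K^4$ and guide ranges at most $K^7$, where $K$ is sufficiently large. If $\max_k\mathcal F_k\le\exp(-20K\log K)$, the terminal error is at most $e^{-K}$. For an absolute constant $c>0$, some instance has $\max_k\mathcal F_k\le\exp(-cK/\log K)$ and terminal error at least $1/2$.

**Near a ground state.** On a fixed state space, the feedback is slower.

**Theorem 4 (Lifetime of a ground state).** Let $E(x^\star)=0$. Suppose that $\pi_j(x^\star)\ge1-\varepsilon$ and $\mathcal E_j\le\varepsilon\le1/2$, and that all stages after $j$ are exact. Then, for any schedule and every $k\ge j$,
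$$\operatorname{TV}(\mu_k,\pi_k)\le C\sqrt\varepsilon\,\exp\big(C\sqrt{k-j}\big),$$
where $C$ depends only on $D$ and $\nu$.

A constant error therefore takes $\Omega(\log^2(1/\varepsilon))$ further stages. Theorem 2 with the uniform schedule $K=B$ attains this order.

## 6 Conclusion

In the worst case, exact IEDG updates amplify one earlier fitting error by a factor nearly exponential in the number of stages. Neither high rESS nor closeness of the target to the reference prevents this. The source of the instability is the reuse of the frozen posterior.

Our faults are large in logit but confined to rare contexts, and we do not claim that trained networks produce them. Theorem 1 uses an exponentially large alphabet, and Corollary 3 leaves a factor $\log^2K$ in the exponent. Whether discretization error alone can sustain comparable growth remains open.

## A Complete Proofs

Sections A.1–A.3 treat the product target, Section A.4 the two-spin example, and Sections A.5–A.6 the upper bounds. In both examples, the faulty guide is $\chi G^\star$ for an explicit multiplier $\chi$. By (3.3), from the faulty stage onward,
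$$G_k\propto\chi H_k,\qquad H_k:=\prod_{l\le k}h_l\in[e^{-\operatorname{osc}(E)},1].\tag{A.1}$$

### A.1 Two reductions

**Independent blocks.** Suppose that $E$ is a sum over disjoint blocks of coordinates, and that $\chi^d$ depends on $x$ only through the block of $d$. If $\mu_{k-1}$ is a product over blocks, then $h_k^d$ equals the correction for the block of $d$ times a factor independent of $z$. By induction, the blocks evolve independently, each as it would alone.

**Nonuniform alphabets.** We may work with coordinate-specific alphabets and rational laws $\nu_d$. To realize them, take a common uniform alphabet and color its symbols, separately for each coordinate, with frequencies $\nu_d$. Let $E$ and $\chi$ depend only on colors.

If a guide depends only on colors, summing (3.1) over a color gives the rates of the small system. By symmetry, the terminal law is uniform given the colors. Averaging a coordinate factor of $P_s(x\mid y)$ over all $y^d$ of one color gives the small system's factor, divided by the number of symbols with the color of $x^d$. This divisor cancels in conditional expectations. The next correction is therefore that of the small system, and induction applies.

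### A.2 Windup on a product target

*Proof of Theorem 1.* We first build one block with constant terminal error. All estimates hold for sufficiently large $J$, uniformly in $k\ge1$ and in the fine schedule.

**Construction.** Set
$$N=J^2,\qquad n=20J^3,\qquad\Gamma=J^6,\qquad p_i=2^{i-J-2}\quad(1\le i\le J).$$
The block has $D=1+N+n$ coordinates:

- one *flag* $f\in\{0,\dots,J\}$, with reference probability $p_1$ for each nonzero symbol;
- $N$ *class* coordinates in $\{0,\dots,J\}$, with reference probability $p_i/N$ for $i\ge1$;
- $n$ *gates* in $\{0,1\}$, with reference probability $1/n$ for $1$.

The smallest symbol probability is $\nu_{\min}=p_1/N$. The coloring in Section A.1 can use $|\mathcal S|=20J^32^{J+1}\le4^J$. Let $E=B\mathbf 1\{f\ne0\}$, where $B=O(J\log J)$ is fixed in Step 6.

Let $\mathcal A$ be the set of states with $f\ne0$ or with at least $J$ gates equal to $1$. Then
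$$\pi_{\rm ref}(\mathcal A)\le Jp_1+1/J!\le J2^{-J}.\tag{A.2}$$
For $1\le i\le J$, the *sink* $y_i$ has flag $i$, all class coordinates $i$, and all gates $0$. Each $x\in\mathcal A$ has a *preferred state* $F(x)$:

- If $f(x)=i\ne0$, then $F(x)=y_i$.
- If $f(x)=0$, then $F(x)$ is $x$ with its flag replaced by $\min\{J,1+i\}$, where $i$ is the largest class symbol of $x$.

Set $\chi^d(z,x)=e^{-\Gamma}$ if $x\in\mathcal A$ and $z\ne F(x)^d$, and set $\chi^d(z,x)=1$ otherwise. Take $G_1=\chi G_1^\star$. By symmetry, each $\mu_k$ is invariant under permutations of the gates.

**Step 1: the fault persists.** Outside $\mathcal A$, the guide has range at most $B$. Starting at $x\notin\mathcal A$ and never jumping gives, by (3.2),
$$\mu_k(x)\ge\nu_{\min}^De^{-D(B+1)}\ge e^{-J^5}.\tag{A.3}$$

Call a trajectory *regular* if all of the following hold:

1. Before $\sigma=\Gamma/2$, every draw made at a state of $\mathcal A$ returns the preferred value.
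2. After $\sigma=\Gamma/4$, there is no jump from a state outside $\mathcal A$.
3. Every clock rings in both $[\Gamma/4,3\Gamma/8]$ and $[3\Gamma/8,\Gamma/2]$.
4. The trajectory never leaves a sink.

By (A.1), a draw in $\mathcal A$ is not the preferred value with probability at most $e^{\sigma+B-\Gamma}/\nu_{\min}$. By (3.1), each coordinate of a sink has exit rate at most $e^{B-\Gamma}/\nu_{\min}$ in time $s$. Together with (3.2), these bounds show that a trajectory is irregular with probability at most
$$\frac{D\Gamma e^{B-\Gamma/2}}{\nu_{\min}}+De^{B-\Gamma/4}+2De^{-\Gamma/8}+\frac{De^{B-\Gamma}}{\nu_{\min}}\le\zeta:=e^{-J^6/9}.$$

Consider a regular trajectory that first visits $\mathcal A$ at $x$. It does so by time $\Gamma/4$. It has the flag of $F(x)$ by time $3\Gamma/8$, reaches the corresponding sink by time $\Gamma/2$, and stays there. In particular,
$$\mu_k(\mathcal A\setminus\{y_1,\dots,y_J\})\le\zeta.\tag{A.4}$$

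**Step 2: symbols absent from the sinks are barely penalized.** Let $x\notin\mathcal A$. Suppose either that $d$ is a class coordinate and $z=0$, or that $d$ is a gate, $z=1$, and $s\le1/2$. We claim that
$$H_k^d(z,x)\ge e^{-2}.\tag{A.5}$$

No sink has $z$ in coordinate $d$. By (A.4), states with this symbol and a nonzero flag have total mass at most $\zeta$.

Let $y$ be $x$ with coordinate $d$ set to $z$. Among states with that symbol, $y$ maximizes $P_s(x\mid\cdot)$. In the class case, $y\notin\mathcal A$. In the gate case, $y$ may have exactly $J$ active gates. If so, switch off one gate other than $d$. This gives a state outside $\mathcal A$ and reduces the likelihood by a factor of at most $2n$. By (A.3), in both cases,
$$\mathbb P_{\mu_k}\big(f(X_1)\ne0\mid X_1^d=z,X_s=x\big)\le2ne^{J^5}\zeta\le1/B.$$
Jensen's inequality gives $h^d_{k+1}(z,x)\ge e^{-\Delta\alpha_{k+1}}$. Since $h_1\ge1/e$, (A.5) follows.

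**Step 3: class symbols remain rare.** Fix a class coordinate $a$ and $i\ge1$. The symbol $0$ has reference probability at least $1/2$. By (3.1), (A.1), and (A.5), the rate of jumps of $a$ to $i$ from outside $\mathcal A$ is at most
$$\frac{p_i}{N}\min\Big\{\frac{2e^2}{1-s},\,e^B\Big\}.$$
A regular trajectory that ends outside $\mathcal A$ never visits $\mathcal A$. Counting initial symbols and jumps, and using $B=o(N)$, we obtain
$$\mu_k\{y\notin\mathcal A:y^a=i\}\le\frac{p_i}N\big(1+2e^2(B+1)\big)+\zeta\le p_i.\tag{A.6}$$

**Step 4: an occupied sink winds up the gates.** Say that $x$ has *type $i$* if $x\notin\mathcal A$ and it has exactly one nonzero class coordinate $a$, with $x^a=i$. Fix such an $x$, a time $s\in[1/N,2/N]$, and a gate $d$ with $x^d=0$. Let $r<J$ be the number of active gates of $x$. Write $P_s^{-d}$ for the kernel with coordinate $d$ omitted.

The reference probability of flag $0$ is at least $1/2$. So is the reference probability that $N-1$ given class coordinates are all $0$. Hence
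$$P_s^{-d}(x\mid y_i)\ge\tfrac14\,s\,(1-s)^{N+r}n^{-r}(1-1/n)^{n-1}\ge\frac{c_0}{Nn^r}\tag{A.7}$$
for an absolute constant $c_0>0$.

Next consider terminal states $y\notin\mathcal A$. Given their class coordinates and their number $v<J$ of active gates, the active gates form a uniform $v$-subset. Any $l$ given gates lie in this subset with probability at most $(v/n)^l$. The conditional probability that the $r$ active gates of $x$ are all active in $X_s$ is therefore at most
$$\sum_{l=0}^r\binom rl n^{-(r-l)}(sv/n)^l=n^{-r}(1+sv)^r\le e^2n^{-r}.$$
Also, $\mathbb P(X_s^a=i\mid X_1=y)\le p_i/N+s\mathbf 1\{y^a=i\}$. Using (A.4) and (A.6),
$$\sum_{y:f(y)=0}\mu_k(y)P_s^{-d}(x\mid y)\le\frac{3e^2p_i}{Nn^r}+\zeta\le\frac{30p_i}{Nn^r}.\tag{A.8}$$

Set $\gamma=e^{-3}/32$, and suppose that $\mu_k(y_i)\ge\gamma p_i$. By (A.7) and (A.8), given $X_1^d=0$ and $X_s=x$, the flag is nonzero with probability at least $c_1:=c_0\gamma/(c_0\gamma+30)$. Since $1-e^{-\theta}\ge\theta/2$ on $[0,1]$,
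$$h_{k+1}^d(0,x)\le\exp(-c_1B\Delta\alpha_{k+1}/2).\tag{A.9}$$

**Step 5: wound-up gates fill the next sink.** Let $i<J$. Suppose that
$$H_k^d(0,x)\le e^{-2}/n\tag{A.10}$$
for all $x,s,d$ as in Step 4. By (3.1) and (A.5), at a state of type $i$ each inactive gate switches on at rate at least
$$\frac{H_k^d(1,x)/n}{H_k^d(1,x)/n+H_k^d(0,x)}\ge\frac12.$$

With probability at least $p_i/4$, the initial state has flag $0$ and exactly one nonzero class coordinate, equal to $i$. Independently, no flag or class clock rings before $s=2/N$ with probability $(1-2/N)^{N+1}\ge e^{-3}$. Condition on both events. Up to time $2/N$, the state then has type $i$ until it enters $\mathcal A$.

During $[1/N,2/N]$ and before entry, gates switch on at total rate at least $(n-J)/2\ge9J^3$. They switch off at total rate at most $2J$. The probability of not entering $\mathcal A$ by time $2/N$ is thus at most
$$\mathbb P(\operatorname{Poisson}(9J)<J)+2/J\le1/2.$$
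A regular trajectory that enters in this way ends at $y_{i+1}$. Therefore
$$\mu_k(y_{i+1})\ge e^{-3}p_i/8-\zeta\ge\gamma p_{i+1}.$$

**Step 6: induction.** Let $\Theta_J=1+(2/c_1)(2+\log n)$ and $B=\lceil J\Theta_J\rceil$. Since $c_1$ is absolute, $B=O(J\log J)$. We claim that
$$\mu_k(y_i)\ge\gamma p_i\quad\text{whenever }k\ge1\text{ and }B\alpha_k\ge(i-1)\Theta_J.$$

For $i=1$, regular trajectories with initial flag $1$ give $\mu_k(y_1)\ge p_1-\zeta$. Assume the claim for some $i<J$, and let $k_0$ be the first stage to which it applies. Fineness gives $B\alpha_{k_0}\le(i-1)\Theta_J+1$. If $B\alpha_k\ge i\Theta_J$, multiplying (A.9) over stages $k_0+1,\dots,k$ gives
$$H_k^d(0,x)\le e^{-c_1(\Theta_J-1)/2}=e^{-2}/n.$$
This is (A.10), and Step 5 proves the claim for $i+1$. In particular, $\mu_K(f\ne0)\ge\gamma p_J=\gamma/4$.

**Step 7: copies and error sizes.** Take $M=M(\delta)$ independent blocks, where $(1-\gamma/4)^M\le\delta/2$, and let $D$ now denote the total dimension. A fine schedule for the total energy is fine for each block. Under $\mu_K$, some flag is nonzero with probability at least $1-\delta/2$. Under $\pi$, this probability is at most $MJp_1\le\delta/2$. This proves item 3. Moreover,
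$$D_\infty(\pi\Vert\pi_{\rm ref})=-\log\mathbb E_{\pi_{\rm ref}}e^{-E}\le-M\log(1-Jp_1)\le2^{-J/2}.$$
Item 2 follows from (A.1).

At stage 1, $X_s\sim\pi_{\rm ref}$ for every $s$. We also have $G_1^\star\le e$, $\phi(e^{-\Gamma})\le\Gamma$, and $\pi_1\le e\,\pi_{\rm ref}$. The guide $G_1$ has range at most $\Gamma+1$, and $q_{G_1^\star}=q_{\pi_1}$. By (A.2) and (3.2), on the uniform alphabet,
$$\Delta\mathcal L_1\le e\Gamma J2^{-J},\qquad\mathcal F_1\le D(\Gamma+2)J2^{-J},\qquad\mathcal E_1\le e\mathcal F_1.$$
This proves item 1. ∎

### A.3 The mismatch term and the rESS rule

*Proof of Corollary 1.* Every $\mu_k$ has full support, so all constants in (3.6) are finite for $T<1$. For $k\ge2$, we have $\Delta\mathcal L_k=0$ and $r_{k,T}\to0$ as $T\uparrow1$. Choose these horizons so that $\sum_{k\ge2}r_{k,T_k}\le2^{-J}$.

For $k=1$, take $T_1=1-2^{-J/4}$. Here $q_{\mu_0}=p_{\rm ref}$ and $G_1^\star\ge1/e$, so $\mathcal C_{1,T_1}\le e$ and $\mathsf K_{1,T_1}\le\sqrt{2e}\,D2^{J/8}$. By (3.4), the fitting term is $O(D2^{-J/8})$.

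Stopping the exact process at $T_1$ costs at most $D2^{-J/4}$. By the coupling behind (3.5), stopping the learned process costs at most $D2^{-J/4}+2\mathcal E_1$. Summing gives the first claim. The second follows from the bound on $D_\infty$. ∎

*Proof of Corollary 2.* Let $V$ be the oscillation of the energy in Theorem 1. Append $M'=\lceil10V^2\log(1/\eta)\rceil$ uniform binary spins, each with energy $x^d\in\{0,1\}$, and put no fault on them. By Section A.1, they follow their ideal law independently of the other coordinates, so rESS factorizes.

Let $\Phi(\alpha)=\log(1+e^{-\alpha})$. For an increment $\Delta$ from $\alpha$, the new spins contribute
$$M'\big[\Phi(\alpha)+\Phi(\alpha+2\Delta)-2\Phi(\alpha+\Delta)\big]$$
to $-\log\mathrm{rESS}$. Since $1/10\le\Phi''\le1/4$ on $[0,2]$, (3.4) gives
$$M'\Delta^2/10\le-\log\mathrm{rESS}\le V\Delta+M'\Delta^2/4.$$
Every selected increment is therefore at most $1/V$, and all but the last are at least $c_\eta/V$ for some $c_\eta>0$. The schedule has $O_\eta(V)$ stages and is fine for the original energy. Theorem 1 applies to the original coordinates, and the new ones contribute nothing to $\mathcal E_1$. ∎

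### A.4 Loss of the ground state

*Proof of Theorem 2.* All constants in this proof are absolute, and $B\ge\ell^2$ is fixed at the end of the induction. Put $u=(1-s)/(1+s)\in[e^{-\sigma}/2,e^{-\sigma}]$. When its clock rings, a spin flips with probability
$$\frac{u\rho}{1+u\rho},\qquad\rho=\frac{G^d(1-x^d,x)}{G^d(x^d,x)}.$$

**The fault.** Let $G_j=\chi G_j^\star$, where $\chi=1$ except as follows.

- If $\sigma\in[\ell,\ell+1]$ and $x\ne00$, set $\chi^d(x^d,x)=e^{-2B}$.
- At every other context with $\sigma\ge\ell$, set $\chi^d(1-x^d,x)=e^{-2B}$.

Fix $k\ge j$. By (A.1), $\rho\ge e^B\ge1/u$ in the first case, so each spin flips at a rate in $[1/2,1]$. In the second case $\rho\le1$, so each spin flips at rate at most $e^{-\sigma}$.

Let $m_k$ be the probability that the stage-$k$ sampler is not at $00$ at time $\sigma=\ell$. The first spin may start at $1$ and have no ring before $\ell$, so $m_k\ge e^{-\ell}/2$.

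The excited states are joined by the path $01$–$11$–$10$. From any of them at time $\ell$, each is occupied at time $\ell+1$ with probability bounded below. It is then kept forever with probability at least $1/2$. The probability of a jump out of $00$ after time $\ell$ is at most $2e^{-\ell}\le4m_k$. Hence, for some $c_0\in(0,1)$,
$$c_0m_k\le\mu_k(x)\le5m_k\qquad(x\ne00).\tag{A.11}$$

**Windup.** For $\sigma<\ell$, let $Q_k(u)$ be the ratio $G_k^d(1,x)/G_k^d(0,x)$ when the other spin of $x$ equals $1$. It does not depend on $x^d$, because the corrections $h^d_l$ do not. By symmetry, it does not depend on $d$. Initially,
$$Q_j(u)=\frac{e^{-\alpha_j\ell}+ue^{-\alpha_jB}}{e^{-\alpha_jB}+u}\ge\frac{e^{-\ell}}2.$$

Write $g=\mu_k(00)$, $b=\mu_k(01)=\mu_k(10)$, $v=\mu_k(11)$, and $\theta=B\Delta\alpha_{k+1}\le1$. At these contexts,
$$h_{k+1}(1)=\frac{ve^{-\ell\Delta\alpha_{k+1}}+ube^{-\theta}}{v+ub},\qquad h_{k+1}(0)=1-\frac{(1-e^{-\theta})\,b}{b+ug}.$$
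Jensen's inequality gives $\log h_{k+1}(1)\ge-\ell\Delta\alpha_{k+1}-\theta ub/v$. Also, $-\log h_{k+1}(0)\ge\theta b/(2b+2u)$. With (A.11),
$$\log\frac{Q_{k+1}(u)}{Q_k(u)}\ge-\ell\Delta\alpha_{k+1}+\theta\big[c_1\min\{1,m_k/u\}-C_1u\big].\tag{A.12}$$

**Capture.** Let $0\le i<\ell$ be an integer, and suppose that $Q_k(u)\ge1/u$ for all $\sigma\in[i,\ell)$. With probability $e^{-i-1}/2$, the first spin starts at $1$ and has no ring before $i+1$. Given this event, the second clock rings in $[i,i+1]$ with probability $1-1/e$, and each of its draws there returns $1$ with probability at least $1/2$.

From time $i+1$ until $\ell$, the exit rate from $11$ is at most $2u^2\le2e^{-2\sigma}$, whose integral is less than $1/2$. Therefore, for some $c_2\in(0,1/2]$,
$$m_k\ge c_2e^{-i}.\tag{A.13}$$

**Induction.** Put $\beta_k=B(\alpha_k-\alpha_j)$. We construct thresholds $U_i$ such that (A.13) holds whenever $\beta_k\ge U_i$. We may take $U_\ell=0$.

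Suppose that $U_{i+1}$ has been constructed. For $\sigma\in[i,\ell)$, we have $e^{-\ell}/2\le u\le e^{-i}$. Every stage with $\beta_k\ge U_{i+1}$ thus has $m_k/u\ge c_2/e$. Summing (A.12), and using fineness at the first such stage, gives
$$\log\big(uQ_k(u)\big)\ge-3\ell-2+c_3(\beta_k-U_{i+1}-1)-C_1e^{-i}\beta_k,\qquad c_3=c_1c_2/e.$$

Let $C_2=1+5/c_3$ and $C_3=C_1/c_3$. Fix an integer $i_0\ge0$ with $C_3e^{-i_0}\le1/2$. For $i\ge i_0$, the right-hand side is nonnegative whenever
$$\beta_k\ge U_i:=\frac{U_{i+1}+C_2\ell}{1-C_3e^{-i}},$$
and the capture estimate then applies.

Since $\prod_{i\ge i_0}(1-C_3e^{-i})^{-1}\le5$, we have $U_{i_0}\le5C_2\ell^2$. Choose $B=\lceil10C_2\ell^2\rceil+2$. Then $\beta_K\ge B/2-1\ge U_{i_0}$, so $\mu_K(01)\ge c_0c_2e^{-i_0}=:c$.

**Size of the fault.** We have $1-\pi_j(00)\le3e^{-\ell/2}\le3\varepsilon^2$. For $\sigma\ge\ell$, it follows that $\pi_jP_s(x\ne00)\le4\varepsilon^2$. The guide $G_j$ has range at most $3B$, so by (3.2) these contexts contribute at most $8\varepsilon^2(3B+1)$ to $\mathcal E_j$.

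At $00$, the fault only lowers the flip probability. For each coordinate, its contribution at time $\sigma$ is therefore at most $\mathbb P(X_1^d\ne X_s^d)\le e^{-\sigma}$. Hence
$$\mathcal E_j\le8\varepsilon^2(3B+1)+2\varepsilon^4\le\varepsilon.$$

Finally, $G_j^\star\le e/p_{\rm ref}$, $\phi(\chi)\le2B$, and $\mathbb E[1/p^d_{\rm ref}(X_1^d\mid X_s)]=2$ for every $s<1$. Both choices of $\kappa$ satisfy $1-\kappa_t\ge(1-t)^2$, so the faulty times have probability at most $\varepsilon^2$. Thus $\Delta\mathcal L_j\le4eB\varepsilon^2\le\varepsilon$. ∎

### A.5 Closed stagewise bound

*Proof of Theorem 3.* Fix $k$, $s$, and $d$. Write $p=q^d_{\pi_{k-1}}$, $\widehat p=q^d_{G_{k-1}}$, and $h=h^d_k$. Let $h^\circ$ be the correction computed from $\pi_{k-1}$ in place of $\mu_{k-1}$. Then $q_{\pi_k}\propto ph^\circ$ and $q_{G_k^\star}\propto\widehat ph$.

For positive vectors, $\operatorname{TV}(a/\|a\|_1,b/\|b\|_1)\le\|a-b\|_1/\|a\|_1$. Fineness gives $\pi_kP_s(x)\le e\,\pi_{k-1}P_s(x)\,\|ph^\circ\|_1$. Since $h\le1$,
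$$\mathbb E_{\pi_kP_s}\operatorname{TV}(q^d_{\pi_k},q^d_{G_k^\star})\le e\,\mathbb E_{\pi_{k-1}P_s}\Big[2\operatorname{TV}(p,\widehat p)+\sum_zp\,|h^\circ-h|\Big].$$

By the definitions of $h$ and $h^\circ$, the expectation of the last sum equals
$$\sum_{x,z}\Big|\sum_{y:y^d=z}(\pi_{k-1}-\mu_{k-1})(y)\,P_s(x\mid y)\,\big(w_k(y)-h(z,x)\big)\Big|\le2e_{k-1}.$$

For the fitting error, a change of measure gives
$$\mathbb E_{\pi_kP_s}\operatorname{TV}(q^d_{G_k},q^d_{G_k^\star})\le e\big[\mathbb E_{\mu_{k-1}P_s}\operatorname{TV}(q^d_{G_k},q^d_{G_k^\star})+e_{k-1}\big].$$

Sum over $d$ and integrate up to $\Sigma=R+\log(D/\varepsilon)\ge1$. The posterior $q_{\pi_k}$ comes from a guide of range at most $\operatorname{osc}(E)\le R$. By (3.2), later times therefore contribute at most $De^{R-\Sigma}=\varepsilon$ to $\mathcal E_k$. Using (3.5),
$$\mathcal E_k\le e(2+3D\Sigma)\,\mathcal E_{k-1}+e\mathcal F_k+\varepsilon\le14D\Sigma\,\mathcal E_{k-1}+4\varepsilon.$$
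Since $\mathcal E_0=0$, we obtain $\mathcal E_K\le\varepsilon(14D\Sigma)^K$. ∎

*Proof of Corollary 3.* Fineness implies $\operatorname{osc}(E)\le K$. With $\varepsilon=K^{-20K}$ and $R=K^7$, Theorem 3 gives error at most $K^{-20K}(28K^{11})^K\le e^{-K}$. For the lower bound, apply Theorem 1 with $\delta=1/2$, $J=\lfloor K/(C\log K)\rfloor$, and the uniform schedule. ∎

### A.6 Lifetime of a ground state

*Proof of Theorem 4.* We compare with the sampler that always draws $x^{\star d}$. It ends at $x^\star$, and its law at time $s$ is $P(x):=P_s(x\mid x^\star)\le2\pi_jP_s(x)$. Set $m_k=1-\mu_k(x^\star)$ and $\xi_k^d(x)=1-q^d_{G_k}(x^{\star d}\mid x)$. Coupling the two samplers gives
$$m_k\le I_k:=\int_0^\infty\sum_{d,x}P(x)\,\xi_k^d(x)\,d\sigma.$$

**Initial error.** The quantity $P(x)\,[1-q^d_{\pi_j}(x^{\star d}\mid x)]$ is at most $2\mathbb P_{\pi_j}(X_s=x,X_1^d\ne x^{\star d})\le2\varepsilon$. For $x=x^\star$, the same bound gives $2\varepsilon(1-s)$. For $x\ne x^\star$, the quantity is at most $P(x)\le1-s$. In all cases it is at most $2\sqrt\varepsilon\,e^{-\sigma/2}$. Hence
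$$I_j\le2\mathcal E_j+4D|\mathcal X|\sqrt\varepsilon\le\iota:=6D|\mathcal X|\sqrt\varepsilon.$$

**Accumulated corrections.** Let $\nu_{\min}=\min_z\nu(z)$ and $v=\nu_{\min}^D/2$. Define $W_k=e^2\iota+\sum_{l=j}^{k-1}m_l$, and suppose that $W_k\le v$. Then $m_l\le1/2$ for $j\le l<k$. Since $w_{l+1}(x^\star)=1$,
$$h_{l+1}^d(x^{\star d},x)\ge\frac{\mu_l(x^\star)P(x)}{\mu_l(x^\star)P(x)+m_l}\ge e^{-2m_l/P(x)}.$$
The corrections for all other symbols are at most $1$. By (3.3),
$$\xi_k^d(x)\le\min\big\{1,\ \xi_j^d(x)\,e^{2W_k/P(x)}\big\}.$$

Fix $L\ge1$, and put $\lambda=2W_k/L\le\nu_{\min}^D$. Contexts with $P(x)\ge\lambda$ contribute at most $e^L\iota$ to $I_k$.

If $x$ differs from $x^\star$ in $r$ coordinates, then $\nu_{\min}^De^{-r\sigma}\le P(x)\le e^{-r\sigma}$. Thus $P(x)<\lambda$ requires $r\ge1$, and
$$\int_0^\infty P(x)\mathbf 1\{P(x)<\lambda\}\,d\sigma\le\lambda/\nu_{\min}^D.$$
Consequently,
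$$m_k\le e^L\iota+C_0W_k/L,\qquad C_0=2D|\mathcal X|\,\nu_{\min}^{-D}.$$

**Iteration.** Let $Y_k=\log(W_k/\iota)\ge2$ and choose $L=Y_k/2$. Then $m_k\le C_1W_k/Y_k$, so $Y_{k+1}\le Y_k+C_1/Y_k$ and $Y_{k+1}^2\le Y_k^2+C_2$. These constants depend only on $D$ and $\nu$. It follows that
$$W_k\le\iota\exp\sqrt{4+C_2(k-j)}$$
up to and including the first index at which $W_k>v$.

Before that index, use $m_k\le W_{k+1}$. From that index on, the displayed bound exceeds $v$, and we use $m_k\le1$. In both cases,
$$m_k\le(\iota/v)\exp\sqrt{4+C_2(k-j+1)}.$$
Finally, $\pi_k(x^\star)\ge\pi_j(x^\star)$, so $\operatorname{TV}(\mu_k,\pi_k)\le m_k+\varepsilon$. ∎
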